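\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\title{Online Stable Matching with One-by-one Arrivals and Departures on Both Sides}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Stable Matching with Arrivals and Departures}
\authorrunning{Claude}
\Copyright{$ $}
\nolinenumbers

\newtheorem{property}{Property}
\DeclareMathOperator{\clip}{clip}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\maketitle

\begin{abstract}
Consider a market with fixed strict preferences in which men and women keep arriving and leaving, with at most $n$ persons on each side at any time. A stable matching must be chosen at every stage, without knowledge of the future. How close can we stay to the minimum total number of divorces $\OPT$?

We give a deterministic polynomial time algorithm that makes $O(\log^2 n)\cdot(\OPT+n)$ divorces, whatever the number of stages, when persons arrive or leave one at a time. It also handles stages where any number of men leave and women arrive, or the reverse. The bound extends to university admission, and to stable roommates if one person changes per stage and every stage has a stable matching.

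We complement this with two lower bounds, which hold with any additive term depending on $n$. Every algorithm, even randomized, has competitive ratio $\Omega(\log n)$. If a man and a woman may arrive or leave at the same stage, every deterministic algorithm has ratio $\Omega(n)$.
\end{abstract}

\section{Introduction}

A matching between men and women is \emph{stable} if no man and woman would both rather be together than remain as they are. Gale and Shapley~\cite{GS62} proved that such a matching always exists, and their algorithm underlies many procedures that assign students to schools or doctors to hospitals. These markets rarely stay still: candidates withdraw or apply late, and positions open and close. Each such event may destroy stability, and restoring it means separating pairs that have already been announced.

An instance may have many stable matchings, so there is a choice to make, and this choice determines how many separations will be needed later. Several lines of work are related to this question.
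\begin{itemize}
\item Blum, Roth and Rothblum~\cite{BRR97} describe how a market returns to stability after entries and retirements. Bir\'o, Cechl\'arov\'a and Fleiner~\cite{BCF08} study this process for marriage and roommates markets.
\item Bredereck et al.~\cite{BCKLN20}, Boehmer, Heeger and Niedermeier~\cite{BHN22} and Gajulapalli et al.~\cite{GLMV20} start from a given matching and look for the closest stable matching after a change. Faenza, Foussoul and He~\cite{FFH25} optimize over two stages when agents enter and leave according to a given distribution.
\item Bampis, Escoffier and Youssef~\cite{BEY22} introduce the online problem in which men only leave and women only arrive. They give an optimal online algorithm for 2 stages, and show that for 3 stages no deterministic algorithm has a bounded ratio without an additive term. They ask about asymptotic ratios for more stages, suggesting randomization or one-by-one arrivals, and they set aside arrivals and departures on both sides.
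\item Competitive analysis of the number of modifications is studied for matroids and matchings by Gupta, Talwar and Wieder~\cite{GTW14}. Bhattacharya et al.~\cite{BBLS23} obtain a logarithmic ratio for general packing and covering constraints. Their general algorithm returns fractional points that slightly violate the constraints, so it does not provide stable matchings.
\end{itemize}

\noindent{\bf Our Contribution.}
We consider an unbounded number of stages, with arrivals and departures on both sides and fixed strict preferences. We only require that each transition be \emph{one-way}: either men leave and women arrive, or men arrive and women leave. The direction may change at every stage. This covers every sequence of single arrivals and departures, as well as the multistage problems of~\cite{BEY22}. We call this problem D-SMP, and $n$ denotes a bound on the size of each side at any one stage.

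Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial time algorithm that makes $O(\log^2 n)\cdot(\OPT+n)$ divorces. The lower bound of~\cite{BEY22} uses instances whose optimum is 0 or 1, and this obstacle thus disappears once an additive term is allowed. We know of no published polylogarithmic ratio for an unbounded number of stages, even when all transitions have the same direction. The result extends to university admission with changing capacities (Theorem~\ref{thm:adm}). It also extends to stable roommates with one change per stage, provided every stage has a stable matching (Theorem~\ref{thm:room}).

We then show that every algorithm, even randomized, has ratio $\Omega(\log n)$ (Theorem~\ref{thm:log}). The best ratio is therefore polylogarithmic, although we do not close the gap between $\log n$ and $\log^2 n$. Finally, a restriction on the transitions is necessary for deterministic algorithms: if one man and one woman may arrive together and leave together, the ratio is $\Omega(n)$ (Theorem~\ref{thm:lin}).

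Our algorithm learns a lottery over the current stable matchings, and outputs a weighted median of this lottery and the previous matching. It builds on three known ideas: median stable matchings, due to Teo and Sethuraman~\cite{TS98}; entropic projections for tracking a moving target~\cite{HW01,BBLS23}; and region growing~\cite{LR99,GVY96}. We add two ingredients. First, medians remain stable across a one-way transition. This is related to the results of~\cite{BRR97,BCF08} and to the way matchings of two stages are combined in~\cite{BEY22}. Second, a weight update pays for each change of partner in proportion to the probability mass that the change crosses, even when a man moves back and forth.

\noindent{\bf Organization of the article.}
Section~\ref{sec:def} sets up the problem. Section~\ref{sec:alg} presents the algorithm and its analysis. Section~\ref{sec:ext} contains the extensions to university admission and roommates, followed by the two lower bounds.

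\section{Definitions}\label{sec:def}

\subsection{Stable matching}

An instance consists of a set $U$ of men and a set $W$ of women. Each person strictly ranks the persons of the other side that he or she finds acceptable, and prefers any of them to being single. Acceptability is mutual, and lists may be incomplete. A matching is a set of disjoint acceptable pairs.

\begin{definition}[Stable matching]
An acceptable pair \emph{blocks} a matching if each of its members is single or prefers the other to his or her partner. A matching is \emph{stable} if no pair blocks it.
\end{definition}

We use three classical facts. A stable matching always exists~\cite{GS62}. All stable matchings of an instance match the same persons (the Rural Hospitals Theorem, see~\cite{GI89}), so we may say that a person is \emph{matched in the instance}. For arbitrary rational weights on the pairs, a stable matching of minimum weight can be found in polynomial time, by linear programming~\cite{R92}.

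\subsection{Problem definition}

\begin{definition}
(D-SMP) In the \emph{dynamic stable matching problem}, there is a finite population with fixed preferences. At each stage $t=1,\dots,T$, a set $U_t$ of men and a set $W_t$ of women are present, with $|U_t|,|W_t|\le n$. Each transition is \emph{one-way}, that is, of one of two kinds:
\begin{itemize}
\item (up) $U_t\subseteq U_{t-1}$ and $W_{t-1}\subseteq W_t$;
\item (down) $U_{t-1}\subseteq U_t$ and $W_t\subseteq W_{t-1}$.
\end{itemize}
Let $I_t$ be the instance induced by $U_t\cup W_t$, and $\Delta_t$ its set of stable matchings. The goal is to choose $M_t\in\Delta_t$ for all $t$ so as to minimize the number of divorces $\sum_{t=1}^{T-1}|M_t\setminus M_{t+1}|$.
\end{definition}

The problem $T$-LA-SMP of~\cite{BEY22} is the case where all transitions are up. An online algorithm chooses $M_t$ knowing only $I_1,\dots,I_t$. It is \emph{$c$-competitive} if its (expected) number of divorces is at most $c\cdot\OPT+b$, where $\OPT$ is the offline optimum and $b$ depends only on $n$. We assume $n\ge2$.

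With $M_0=\emptyset$, the number of \emph{new pairs} $\sum_{t=1}^T|M_t\setminus M_{t-1}|$ equals the number of divorces plus $|M_T|$. As $|M_T|$ does not depend on the choices made, the two objectives have the same optimal solutions.

\begin{definition}[Options]
The \emph{options} of a person $p$ are the persons acceptable to $p$ and two symbols, $\bot$ (single) and $\top$ (absent). They are ordered by the preference $\succ$ of $p$, with $\bot$ the worst and $\top$ the best. For $M\in\Delta_t$, we write $M(p)$ for the option of $p$ in $M$. In particular, $M(p)=\top$ if $p$ is absent at stage $t$.
\end{definition}

With this convention, a stable matching $M$ of any stage satisfies $M(p)\succeq q$ or $M(q)\succeq p$ for \emph{every} acceptable pair $\{p,q\}$ of the population.

A \emph{profile} $\mu$ gives each person $p$ a probability distribution $\mu_p$ over the options of $p$, such that $\mu_p(q)=\mu_q(p)$ for every acceptable pair. We identify a matching with a profile of point masses. A \emph{lottery} over $\Delta_t$ is a convex combination of matchings of $\Delta_t$. For any vector $z$ indexed by options, $z(\succ a)$ denotes the total mass of the options better than $a$, and similarly for $\succeq$, $\prec$ and $\preceq$.

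\section{A competitive online algorithm for D-SMP}\label{sec:alg}

The algorithm lets each person keep his or her current option as long as it is not too far in the tails of a lottery.

\begin{definition}[Clipping]
Let $\mu$ be a profile and $\theta\in(1/2,1)$. For a person $p$, let $\ell_p$ be the best option $a$ with $\mu_p(\succeq a)>\theta$, and let $h_p$ be the worst option $a$ with $\mu_p(\preceq a)>\theta$. Both are in the support of $\mu_p$, and $\ell_p\preceq h_p$. For a matching $M$, the assignment $\clip_\theta(M,\mu)$ gives $p$ the option $\ell_p$ if $M(p)\prec\ell_p$, the option $h_p$ if $M(p)\succ h_p$, and $M(p)$ otherwise.
\end{definition}

Thus the option of $p$ changes if and only if $b_p>\theta$, where
\[
b_p=\max\bigl\{\mu_p(\succ M(p)),\ \mu_p(\prec M(p))\bigr\}.
\]

We rely on three properties, which are proved in Sections~\ref{sec:median} to~\ref{sec:update}. The first one is the only place where the transitions need to be one-way.

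\begin{property}[Median property]\label{prop:median}
If $M\in\Delta_{t-1}$, $\mu$ is a lottery over $\Delta_t$ and $\theta\in(1/2,1)$, then $\clip_\theta(M,\mu)\in\Delta_t$.
\end{property}

We fix the parameters
\[
K=\lceil\log_2 n\rceil,\qquad \delta=\frac1{1000Kn^2},\qquad \theta_j=\frac34-\frac j{12K}\quad(j=0,\dots,K).
\]
Note that $\theta_0=3/4$ and $\theta_K=2/3$. A bar over a vector means that $\delta$ is added to each entry, so $\bar y(w)=y(w)+\delta$. We write $A_u$ for the set of women of the current stage who are acceptable to $u$.

The second property turns arbitrary weights into a lottery, at almost no loss for any stable matching.

\begin{property}[Projection property]\label{prop:proj}
For each man $u\in U_t$, let $y_u$ be a nonnegative vector on $A_u$ of total mass at most 1. One can compute in polynomial time a lottery $\mu$ over $\Delta_t$ such that, for every $N\in\Delta_t$,
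\[
\sum_{(u,w)\in N}\ln\bar\mu_u(w)\ \ge\ \sum_{(u,w)\in N}\ln\bar y_u(w)-3n^2\delta .
\]
\end{property}

We say that a nonnegative vector $z$ is \emph{centered} at an option $x$ if its total mass is at most 1, $z(\succ x)\le1/2$ and $z(\prec x)\le 1/2$. The third property says that a man who changes partner can make progress on all his possible partners at once.

\begin{property}[Update property]\label{prop:update}
Let $M\in\Delta_{t-1}$, let $\mu$ be a lottery over $\Delta_t$, and let $\theta\in[2/3,3/4]$. Let $u$ be a man matched in $I_t$ with $b_u>\theta$, and let $z$ be a vector on $A_u$ centered at $M(u)$. One can compute in polynomial time probability vectors $y'$ and $z'$ on $A_u$ such that $z'$ is centered at $\clip_\theta(M,\mu)(u)$ and, for every $w\in A_u$,
\[
\ln\bar y'(w)+\tfrac12\ln\bar z'(w)\ \ge\ \ln\bar\mu_u(w)+\tfrac12\ln\bar z(w)+\frac{b_u-\theta}4-2n\delta .
\]
\end{property}

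Our algorithm \emph{Median-Track} keeps two vectors $y_u$ and $z_u$ for each man $u$. They are indexed by women, and an entry that has not been set is 0. Informally, $y_u$ is a forecast of the partner of $u$ in an optimal solution, and $z_u$ records the situation at the time of his last move. At stage 1, the algorithm outputs any stable matching. At stage $t\ge2$, it proceeds as follows.
\begin{enumerate}
\item Set $y_u(w)$ and $z_u(w)$ to 0 whenever $u$ is not matched in $I_t$ or $w\notin W_t$.
\item Compute a lottery $\mu$ from the vectors $y_u$ by Property~\ref{prop:proj}. Define $b_u$ with respect to $M_{t-1}$ and $\mu$, and let $S(\theta)$ be the set of men $u$ matched in $I_t$ with $b_u>\theta$.
\item If $S(\theta_0)=\emptyset$, output $M_t=\clip_{\theta_0}(M_{t-1},\mu)$ and end the stage.
\item Otherwise, take $j\in\{1,\dots,K\}$ with $|S(\theta_j)|\le2|S(\theta_{j-1})|$. Let $\theta=\theta_j$, and output $M_t=\clip_\theta(M_{t-1},\mu)$.
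\item Set $y_u=\mu_u$ for every man matched in $I_t$. Then, for every $u\in S(\theta)$, replace $(y_u,z_u)$ by the pair $(y',z')$ given by Property~\ref{prop:update} for $z=z_u$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Median-Track is a deterministic online algorithm for D-SMP that runs in time polynomial in $n$ at each stage. For some $c=O(\log^2 n)$, it forms at most $c$ times as many new pairs as any sequence of stable matchings. In particular, it makes at most $c\cdot(\OPT+n)$ divorces.
\end{theorem}

\begin{proof}
We first check that the algorithm is well defined. The index $j$ of Step~4 exists, since otherwise $|S(\theta_K)|>2^K|S(\theta_0)|\ge n$. Each $M_t$ is stable by Property~\ref{prop:median}. Hence $M_t$ matches exactly the men matched in $I_t$, and its number of new pairs is $|S(\theta)|$ for the threshold $\theta$ that is used.

After each stage $t$, every $y_u$ has mass at most 1 and every $z_u$ is centered at $M_t(u)$. Indeed, this holds at stage 1, where all vectors are zero. At a later stage, an unmatched or absent man has zero vectors. A man who keeps his partner can only lose entries of $z_u$. A man with a new partner is handled by Property~\ref{prop:update}. The hypotheses of Properties~\ref{prop:proj} and~\ref{prop:update} are thus satisfied. Their proofs also show that the size of the stored numbers does not grow with $t$.

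Now let $M^*_1,\dots,M^*_T$ be any sequence of stable matchings. For a pair $(u,w)$, define
\[
\varphi(u,w)=\ln\frac{1+\delta}{\bar y_u(w)}+\frac12\ln\frac{1+\delta}{\bar z_u(w)} .
\]
We have $0\le\varphi(u,w)\le\Lambda$, where $\Lambda=\frac32\ln(1+1/\delta)=O(\log n)$. Let $\Phi_t$ be the sum of $\varphi$ over the pairs of $M^*_t$ at the end of stage $t$. We claim that, for $t\ge2$,
\begin{equation}\label{eq:pot}
\frac{|M_t\setminus M_{t-1}|}{200K}+\Phi_t-\Phi_{t-1}\ \le\ \Lambda\,|M^*_t\setminus M^*_{t-1}| .
\end{equation}

Step~1 does not affect the pairs of $M^*_t\cap M^*_{t-1}$. So after this step, the sum of $\varphi$ over $M^*_t$ is at most $\Phi_{t-1}+\Lambda|M^*_t\setminus M^*_{t-1}|$. If the stage ends at Step~3, there is no new pair and no further change to the vectors, and \eqref{eq:pot} holds.

Otherwise, let $S=S(\theta_j)$, which is not empty. Replacing $y$ by $\mu$ increases the sum by at most $3n^2\delta$, by Property~\ref{prop:proj} applied to $N=M^*_t$. Each man of $S$ is matched in $M^*_t$. By Property~\ref{prop:update}, the updates then decrease the sum by at least $\frac14\sum_{u\in S}(b_u-\theta_j)-2n^2\delta$. By the choice of $j$,
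\[
\sum_{u\in S}(b_u-\theta_j)\ \ge\ |S(\theta_{j-1})|\,(\theta_{j-1}-\theta_j)\ \ge\ \frac{|S|}{24K}.
\]
The net decrease in Step~5 is therefore at least
\[
\frac{|S|}{96K}-5n^2\delta\ =\ \frac{|S|}{96K}-\frac1{200K}\ \ge\ \frac{|S|}{200K},
\]
which proves~\eqref{eq:pot}.

We sum \eqref{eq:pot} over $t$, using $\Phi_1=\Lambda|M^*_1|$, $\Phi_T\ge0$ and $|M_1|=|M^*_1|$. This gives the bound on new pairs, with $c=1+200K\Lambda$. The bound on divorces follows since $|M_T|=|M^*_T|\le n$.
\end{proof}

Inequality~\eqref{eq:pot} can be summed over any interval of stages, and $0\le\Phi_t\le n\Lambda$. So a bound of the same form holds on every interval, against the optimum for that interval. Also, $n$ need not be known in advance: one can use the largest size seen so far. Lowering $\delta$ to $\delta'$ increases each $\varphi(u,w)$ by at most $\frac32\ln(\delta/\delta')$. In total this adds $O(\log n)\cdot\max_t|M^*_t|$ to the potential, and $\max_t|M^*_t|$ is at most the number of new pairs of $M^*$.

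It remains to prove the three properties.

\subsection{Proof of the median property}\label{sec:median}

We start with a version, across two stages, of the classical opposition of interests between partners.

\begin{lemma}\label{lem:opp}
Let $N,N'\in\Delta_{t-1}\cup\Delta_t$ and $\{p,q\}\in N'\setminus N$. Then exactly one of $N(p)\succ q$ and $N(q)\succ p$ holds.
\end{lemma}

\begin{proof}
The graph with edge set $N\triangle N'$ consists of disjoint alternating paths and cycles. Say that a person \emph{rejects} an incident edge of one matching if he or she prefers his or her option in the other matching. By stability, each edge is rejected at least once. We show that each edge is rejected exactly once.

A vertex of degree two rejects exactly one of its edges. An end of a path is single or absent in the other matching, and rejects its edge if and only if it is absent there. We claim that at most one end of a path is of this second kind.

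This is clear if $N$ and $N'$ belong to the same stage. Otherwise, suppose that the transition is up, the other case being symmetric. An end that rejects its edge is either a leaving man, whose edge is from stage $t-1$, or an arriving woman, whose edge is from stage $t$. A path between two men, or between two women, has even length, so its end edges are from different stages. A path between a man and a woman has odd length, so its end edges are from the same stage. In both cases the two ends cannot both reject.

Hence a path or cycle with $k$ edges carries at most $k$ rejections, and each edge receives exactly one.
\end{proof}

For a profile $\rho$ and an acceptable pair $\{p,q\}$, let
\[
s_{pq}(\rho)=\rho_p(\succ q)+\rho_q(\succ p)+\rho_p(q).
\]
We call $\rho$ \emph{tight} if $s_{pq}(\rho)\ge1$ for all acceptable pairs, with equality whenever $\rho_p(q)>0$.

\begin{lemma}\label{lem:tight}
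Every convex combination of matchings of $\Delta_{t-1}\cup\Delta_t$ is tight.
\end{lemma}

\begin{proof}
Each matching $N$ of the combination has $s_{pq}(N)\ge1$, by stability. If $\{p,q\}$ belongs to some matching of the combination, then $s_{pq}(N)=1$ for all of them. This is immediate if $\{p,q\}\in N$, and is Lemma~\ref{lem:opp} otherwise. We conclude by linearity of $s_{pq}$.
\end{proof}

The next lemma is the median argument of~\cite{TS98}, applied to a mixture of $M$ and $\mu$. Together with Lemma~\ref{lem:tight}, it proves Property~\ref{prop:median}.

\begin{lemma}\label{lem:round}
Let $\mu$ be a profile with $\mu_p(\top)=0$ for the persons present at stage $t$, and $\mu_p(\top)=1$ for the others. Let $M$ be a matching such that every convex combination of $M$ and $\mu$ is tight. Then $\clip_\theta(M,\mu)\in\Delta_t$ for all $\theta\in(1/2,1)$.
\end{lemma}

\begin{proof}
Let $m=\clip_\theta(M,\mu)$. Since $\ell_p\preceq m(p)\preceq h_p$, we have $m(p)=\top$ exactly when $p$ is absent at stage $t$. Choose $\theta'\in(\theta,1)$ such that none of the numbers $\mu_p(\succeq a)$ and $\mu_p(\preceq a)$ lies in $(\theta,\theta']$, and let
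\[
\rho=\frac1{2\theta'}\,\mu+\Bigl(1-\frac1{2\theta'}\Bigr)M .
\]
We claim that, for every $p$,
\begin{equation}\label{eq:med}
\rho_p(\succ m(p))<\tfrac12\qquad\text{and}\qquad\rho_p(\prec m(p))<\tfrac12 .
\end{equation}
If $m(p)=M(p)$, both quantities are at most $\theta/(2\theta')$. If $M(p)\prec m(p)=\ell_p$, then $\mu_p(\succ\ell_p)\le\theta$ and $\mu_p(\succeq\ell_p)>\theta'$. Hence $\rho_p(\succ\ell_p)<1/2$ and $\rho_p(\succeq\ell_p)>1/2$. The remaining case is symmetric. Note that at most one option can satisfy \eqref{eq:med}, and that this option has positive mass.

Suppose that $m(p)$ is a person $q$. Then $\rho_p(q)>0$, so $s_{pq}(\rho)=1$. This gives $\rho_q(\succ p)=\rho_p(\prec q)<1/2$ and $\rho_q(\prec p)=\rho_p(\succ q)<1/2$. Hence $m(q)=p$, and $m$ is a matching of $I_t$.

Finally, suppose that $\{p,q\}$ blocks $m$, that is, $m(p)\prec q$ and $m(q)\prec p$. By \eqref{eq:med}, $\rho_p(\succeq q)<1/2$ and $\rho_q(\succ p)<1/2$. Then $s_{pq}(\rho)<1$, a contradiction.
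\end{proof}

\subsection{Proof of the projection property}\label{sec:proj}

Let $E$ be the set of acceptable pairs $(u,w)$ of $I_t$ in which $u$ is matched in $I_t$. We view $y$, lotteries and matchings as vectors indexed by $E$. Consider the convex function
\[
F(\mu)=\sum_{e\in E}\Bigl(\bar\mu_e\ln\frac{\bar\mu_e}{\bar y_e}-\mu_e\Bigr),
\qquad\text{with gradient}\qquad g_e=\ln\frac{\bar\mu_e}{\bar y_e}.
\]
We need a lottery with $\langle g,N\rangle\ge-3n^2\delta$ for all $N\in\Delta_t$.

For any lottery, $\mu_eg_e\ge\mu_e\ln(\mu_e/\bar y_e)\ge\mu_e-y_e-\delta$. Each matched man has total mass 1 in $\mu$ and at most 1 in $y$, so $\langle g,\mu\rangle\ge-n^2\delta$. It is thus enough to ensure that
\begin{equation}\label{eq:gap}
\langle g,N-\mu\rangle\ge-2n^2\delta\qquad\text{for all }N\in\Delta_t .
\end{equation}

We use the method of Frank and Wolfe~\cite{FW56}, starting from any stable matching. At each iteration, compute a rational vector $\tilde g$ within $\delta/4$ of $g$ in each entry, and a stable matching $N$ of minimum weight for $\tilde g$. For any stable matching $N'$ we have $\|N'-\mu\|_1\le2n$. So replacing $g$ by $\tilde g$ changes $\langle g,N'-\mu\rangle$ by at most $n^2\delta/2$.

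If $\langle\tilde g,N-\mu\rangle\ge-\frac32n^2\delta$, then \eqref{eq:gap} holds and we stop. Otherwise $\langle g,N-\mu\rangle<-n^2\delta$, and we replace $\mu$ by $\mu+\gamma(N-\mu)$ with $\gamma=n\delta^2/2$. The Hessian of $F$ is diagonal with entries at most $1/\delta$, and $\|N-\mu\|_2^2\le2n$. Hence $F$ decreases by at least
\[
\gamma n^2\delta-\frac{\gamma^2n}{\delta}=\frac{n^3\delta^3}4 .
\]
As $|F|=O(n^2\log(1/\delta))$ on lotteries, the number of iterations is polynomial in $n$. So is the bit size of the resulting $\mu$, whatever the bit size of $y$.\qed

\subsection{Proof of the update property}\label{sec:update}

Write $x=M(u)$, $x'=\clip_\theta(M,\mu)(u)$ and $b=b_u$. We assume that $x'\succ x$. The other case is identical after reversing the order of the options. Thus
\[
b=\mu_u(\succ x)>\theta\qquad\text{and}\qquad\mu_u(\succ x')\le\theta<\mu_u(\succeq x').
\]

\noindent\textbf{Construction of $z'$ and $y'$.}
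Split $\mu_u=\mu^++\mu^-$, where $\mu^+$ is the best part of $\mu_u$ of total mass $\theta$. That is, $\mu^+$ equals $\mu_u$ above $x'$, vanishes below $x'$, and $\mu^+(x')=\theta-\mu_u(\succ x')$. Let
\[
z'=\frac{\mu^+}{2\theta}+\frac{\mu^-}{2(1-\theta)} .
\]
Each term has mass $1/2$. The first vanishes below $x'$ and the second above $x'$, so $z'$ is centered at $x'$. Next, for $w\in A_u$, let
\[
r(w)=\bar\mu_u(w)\sqrt{\bar z(w)/\bar z'(w)} .
\]
Let $\hat r(w)$ be $r(w)$ rounded up to a multiple of $\delta/4$, let $Z=\sum_w\hat r(w)$, and set $y'=\hat r/Z$. The vector $z'$ depends only on $\mu$ and $\theta$, and $y'$ has polynomial bit size because of the rounding.

Since $\bar y'\ge r/Z$, we have for every $w\in A_u$
\[
\ln\bar y'(w)+\tfrac12\ln\bar z'(w)\ \ge\ \ln\bar\mu_u(w)+\tfrac12\ln\bar z(w)-\ln Z .
\]
As $-\ln Z\ge1-Z$, the following lemma concludes the proof.

\begin{lemma}
$Z\le1-(b-\theta)/4+2n\delta$.
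\end{lemma}

\begin{proof}
Let $\kappa(w)=2\theta$ if $w\succ x$, and $\kappa(w)=2(1-\theta)$ otherwise. Note that $1/2\le\kappa(w)\le3/2$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
2r(w)\ \le\ \kappa(w)\bar z(w)+\frac{\bar\mu_u(w)^2}{\kappa(w)\bar z'(w)} .
\end{equation}

For the first term, $z$ is centered at $x$, so
\[
\sum_w\kappa(w)\bar z(w)\ \le\ 2(1-\theta)+(4\theta-2)\,z(\succ x)+\tfrac32n\delta\ \le\ 1+\tfrac32n\delta .
\]

For the second term, we apply the Cauchy--Schwarz inequality to the three summands of $\bar\mu_u(w)=\mu^+(w)+\mu^-(w)+\delta$. This gives
\[
\bar\mu_u(w)^2\ \le\ \bar z'(w)\,\bigl(2\theta\,\mu^+(w)+2(1-\theta)\,\mu^-(w)+\delta\bigr).
\]
All the mass $\theta$ of $\mu^+$ lies above $x$. The vector $\mu^-$ has mass $b-\theta$ above $x$ and mass $1-b$ elsewhere. Therefore
\begin{align*}
\sum_w\frac{\bar\mu_u(w)^2}{\kappa(w)\bar z'(w)}
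&\le\theta+\frac{1-\theta}{\theta}(b-\theta)+(1-b)+2n\delta\\
&=1-\frac{2\theta-1}{\theta}(b-\theta)+2n\delta\ \le\ 1-\frac{b-\theta}2+2n\delta,
\end{align*}
where the last step uses $\theta\ge2/3$. Summing \eqref{eq:amgm} gives $\sum_wr(w)\le1-(b-\theta)/4+\frac74n\delta$. The rounding adds at most $n\delta/4$.
\end{proof}

\section{Extensions and lower bounds}\label{sec:ext}

\subsection{University admission}

Students and universities have fixed strict rankings of each other, and each university has a capacity, which may vary over time. A transition is one-way if students only leave and capacities only increase, or if students only arrive and capacities only decrease. A divorce is the end of a student--university pair.

\begin{theorem}\label{thm:adm}
Suppose that all transitions are one-way, and that each stage has at most $n$ students and at most $n$ seats in total. Then a deterministic polynomial time online algorithm maintains a stable assignment with $O(\log^2n)\cdot(\OPT+n)$ divorces.
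\end{theorem}

\begin{proof}
We use the standard reduction~\cite{GI89}, with students as men and seats as women. A university of capacity $k$ has its seats $1,\dots,k$ present, each with the ranking of the university. Students rank the seats of a university consecutively, by increasing index. The stable assignments are exactly the images of the stable matchings of this instance, and its transitions are one-way.

As observed in~\cite{BEY22}, a change of seat within a university must not be counted. We therefore still output $M_t=\clip_\theta(M_{t-1},\mu)$ on seats, but we index $y_u$, $z_u$ and $\mu_u$ by universities, and compute $b_u$ from universities.

The map from seats to universities preserves the order of a student's options. It sends $\ell_u$ and $h_u$ to the corresponding options for universities, and so it commutes with clipping. Hence the students who receive a new university are exactly those of $S(\theta)$. The proof of Property~\ref{prop:proj} applies to vectors indexed by student--university pairs, giving each seat the weight of its university when we compute a minimum weight stable matching. The proofs of Property~\ref{prop:update} and Theorem~\ref{thm:main} are unchanged.
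\end{proof}

\subsection{Stable roommates}

In the roommates problem any two persons may form an acceptable pair, and a stable matching may fail to exist. When stable matchings exist, they all match the same persons~\cite{GI89}. One can also determine in polynomial time which pairs belong to some stable matching, for instance with the algorithm of~\cite{FIM07} for finding a stable matching that avoids given pairs. However, finding a stable matching of minimum weight is NP-hard~\cite{F92}, so the projection has to be modified.

\begin{theorem}\label{thm:room}
Consider roommates instances with fixed strict preferences and at most $n$ persons. Suppose that each transition adds or removes one person, and that every stage has a stable matching. Then a deterministic polynomial time online algorithm maintains a stable matching with $O(\log^2n)\cdot(\OPT+n)$ divorces.
\end{theorem}

\begin{proof}
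Every person now plays the role of a man and keeps two vectors. Each new pair is then counted twice, both for the algorithm and for the optimum.

Lemma~\ref{lem:opp} still holds. Only one person is present at one of the two stages and not at the other, so at most one end of a path rejects its edge. Lemmas~\ref{lem:tight} and~\ref{lem:round} do not use the two sides, so Property~\ref{prop:median} holds for lotteries.

Call an option \emph{valid} for $p$ if $p$ has it in some matching of $\Delta_t$. Let $Q_t$ be the polytope of profiles $\mu$ that use only valid options and satisfy $s_{pq}(\mu)\ge1$ for all acceptable pairs. It contains $\Delta_t$, and we can optimize over it in polynomial time. We run the procedure of Section~\ref{sec:proj} over $Q_t$, with vectors indexed by ordered pairs and with $N$ an optimal vertex of $Q_t$. This gives Property~\ref{prop:proj} with $\mu\in Q_t$. The proof of Property~\ref{prop:update} applies to such a $\mu$ as well. It remains to prove Property~\ref{prop:median} for $\mu\in Q_t$.

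First, every $\rho\in Q_t$ is tight. This is known~\cite{AR94}, and we recall the argument. Let $k$ be the number of persons matched in $I_t$. Each of them has mass 1 on partners, and all other persons have mass 0 on partners. Summing over unordered acceptable pairs, and grouping the terms by person, we get
\[
\sum_{\{p,q\}}\rho_p(q)\,s_{pq}(\rho)=\frac12\sum_p\Bigl(\sum_q\rho_p(q)\Bigr)^2=\frac k2=\sum_{\{p,q\}}\rho_p(q).
\]
As $s_{pq}(\rho)\ge1$ for all pairs, equality holds whenever $\rho_p(q)>0$.

Now let $M\in\Delta_{t-1}$. Let $\nu$ be the uniform lottery over $\Delta_t$, and let $M^\circ=\clip_\eta(M,\nu)$ with $\eta$ close enough to 1. Then $M^\circ\in\Delta_t$, and $M^\circ(p)$ is $M(p)$ clipped to the interval between the worst and the best valid option of $p$. For $\mu\in Q_t$, this interval contains $\ell_p$ and $h_p$. Hence $\clip_\theta(M,\mu)=\clip_\theta(M^\circ,\mu)$. All convex combinations of $M^\circ$ and $\mu$ lie in $Q_t$ and are tight, so Lemma~\ref{lem:round} shows that this is a stable matching. The algorithm does not need to compute $\nu$.
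\end{proof}

\subsection{A logarithmic lower bound}

Both lower bounds use the classical cyclic instance $C_m$, with men $u_i$ and women $w_i$ for $i\in\mathbb Z_m$. The \emph{shift} of a pair $(u_i,w_j)$ is $(j-i)\bmod m$. Men prefer small shifts and women prefer large shifts. For $0\le r<m$, let $R_r$ be the matching made of all pairs of shift $r$. These matchings are pairwise disjoint.

\begin{lemma}\label{lem:cyclic}
The stable matchings of $C_m$ are $R_0,\dots,R_{m-1}$.
\end{lemma}

\begin{proof}
No pair blocks $R_r$, as its shift would be both smaller and larger than $r$. Conversely, a stable matching is perfect. Let $r$ be its largest shift, attained by $u_i$, and suppose $r\ge1$. Since $u_i$ prefers $w_{i+r-1}$ to his partner, her shift exceeds $r-1$. So it equals $r$, and her partner is $u_{i-1}$. Repeating the argument, all shifts equal $r$.
\end{proof}

\begin{theorem}\label{thm:log}
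For $n\ge3$, no online algorithm for D-SMP, even randomized, is $c$-competitive with $c<\frac12\lfloor\log_2(n-1)\rfloor$. This holds with complete lists and a single arrival or departure per transition.
\end{theorem}

\begin{proof}
Let $k=\lfloor\log_2(n-1)\rfloor$ and $m=2^k$. The instance $C_m$ is always present. For $1\le j<m$, we use two \emph{tests}, in each of which one new person arrives and then leaves.
\begin{itemize}
\item A woman arrives. Man $u_0$ ranks her just before his partner in $R_j$, and the other men rank her last. Then $R_r$ is stable if and only if $r<j$.
\item A man arrives. Woman $w_0$ ranks him just before her partner in $R_{j-1}$, and the other women rank him last. Then $R_r$ is stable if and only if $r\ge j$.
\end{itemize}
In both cases, some stable matching leaves the newcomer single, hence all of them do. By Lemma~\ref{lem:cyclic}, there are no other stable matchings.

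In a \emph{phase}, we draw $r^*$ uniformly from $\{0,\dots,m-1\}$ and run a binary search for it with $k$ tests. Each time, $j$ splits the current interval into two halves, and we use the test that keeps $R_{r^*}$ stable. Given the past, the two tests are equally likely, and exactly one of them excludes the current matching of the algorithm. So the algorithm makes at least $km/2$ divorces per phase in expectation. An offline solution moves to $R_{r^*}$ at the start of the phase and makes at most $m$ divorces. Repeating independent phases makes any additive term negligible.
\end{proof}

\subsection{When a man and a woman arrive together}

We finally show that Theorem~\ref{thm:main} fails under the smallest possible departure from one-way transitions.

\begin{theorem}\label{thm:lin}
Suppose that a transition may consist of the arrival, or the departure, of one man and one woman. Then, for $n\ge6$, no deterministic online algorithm is $c$-competitive with $c<(\lfloor n/2\rfloor-2)/5$.
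\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor-1$. The base instance consists of two copies $C$ and $C'$ of $C_m$, a man $e_2$ and a woman $f_2$. The only acceptable pairs are those inside a copy and $(e_2,f_2)$. Its stable matchings are described by the shifts $(r,r')$ used in the two copies.

Suppose that the algorithm holds the shifts $(k,k')$. By symmetry between the copies, assume $k\ge k'$. Fix a man $u$ of $C$ and a woman $w$ of $C'$. A new man $e_1$ and a new woman $f_1$ arrive, with the following lists.

\medskip
\begin{center}
\begin{tabular}{|l|l|}
\hline
{\bf Men} & {\bf Women}\\
\hline
$e_1:\ f_1\ \ w\ \ f_2$ & $f_1:\ e_2\ \ u\ \ e_1$\\
$e_2:\ f_2\ \ f_1$ & $f_2:\ e_1\ \ e_2$\\
\hline
\end{tabular}
\end{center}
\medskip

Man $u$ ranks $f_1$ just before his current partner, and woman $w$ ranks $e_1$ just before her current partner. There are two ways to extend shifts $(r,r')$ to a perfect matching.
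\begin{itemize}
\item With $(e_1,f_1)$ and $(e_2,f_2)$, the only pair that can block is $(u,f_1)$. It blocks if and only if $r\ge k$.
\item With $(e_1,f_2)$ and $(e_2,f_1)$, the only pair that can block is $(e_1,w)$. It blocks if and only if $r'\le k'$.
\end{itemize}
So $(r,r')$ extends to a stable matching if and only if $r<k$ or $r'>k'$. Since $k\ge k'$, this holds for $(r,r)$ whenever $r\ne k$.

In particular there is a perfect stable matching, so all stable matchings are perfect. The women of $C$ accept only men of $C$, and the men of $C'$ accept only women of $C'$. Hence every stable matching matches each copy internally, and by Lemma~\ref{lem:cyclic} it has the form above. As $(k,k')$ does not extend, the algorithm makes at least $m$ divorces. Then $e_1$ and $f_1$ leave, which ends the round.

In a block of $m-1$ such rounds, the algorithm makes at least $m(m-1)$ divorces. Each round excludes at most one pair of shifts of the form $(r,r)$, so some $(r,r)$ is allowed throughout the block. An offline solution moves to it with at most $2m$ divorces. It then makes at most 3 divorces per round, all among $e_1,e_2,f_1,f_2$. It thus makes at most $5m$ divorces per block, and repeating blocks gives the bound $(m-1)/5$.
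\end{proof}

\section{Conclusion}

When persons arrive and leave one at a time, exact stability can be maintained deterministically and in polynomial time with $O(\log^2 n)\cdot(\OPT+n)$ divorces, over any number of stages. A ratio of order $\log n$ is unavoidable, and a single pair of opposite changes per stage makes the deterministic ratio at least linear.

The main question left open is whether the ratio of D-SMP is $\Theta(\log n)$. One logarithmic factor in our bound comes from learning the partners of the optimum, and Theorem~\ref{thm:log} shows that it is needed. The other comes from using the same threshold $\theta$ for all men, and a choice adapted to the structure of the stable matchings might reduce it. It would also be interesting to treat ties, and roommates markets in which some stages have no stable matching.

\end{document}
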